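# How Many Metrics Does Robust Route Planning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many arc weightings ("metrics") have to be fixed in advance in order to answer all robust shortest path queries in a digraph by ordinary shortest path queries.

Each arc has a nominal cost $c(a)$ and a deviation $d(a)$, and at most $\Gamma$ arcs deviate. A family of metrics has stretch $\alpha$ if, for every source and target, one of its members yields an $\alpha$-approximate robust shortest path. The approximation scheme of Hansknecht, Richter and Stiller gives a family of about $\log_\alpha \hat d$ metrics, where $\hat d$ is the ratio of the largest to the smallest positive deviation.

We prove unconditional lower bounds that allow arbitrary metrics tailored to the graph. For $\alpha,\hat d>1$ the worst-case number of metrics is exactly $1+\lceil\log_\alpha\hat d\rceil$, even on planar acyclic digraphs. The scheme can nevertheless be improved in two ways, and we show how far. First, on $n$ vertices and for fixed $\Gamma$ and $\alpha>1$, the worst-case number is $(1+o(1))\log_\alpha n$, however large $\hat d$ is. For fixed $\Gamma$ and $k$, the best stretch that $k$ metrics can guarantee is $n^{1/\max(k,2)}$, up to a factor of $\mathcal O((\log n)^{1/k})$. Second, if $d\le\kappa c$, then the worst-case number has order $\log\log\hat d$ for all fixed $\Gamma$, $\kappa$ and $1<\alpha<(1+\sqrt{1+\kappa})/2$.

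**2012 ACM Subject Classification** Mathematics of computing → Graph algorithms

**Keywords and phrases** Shortest Paths, Robust Optimization, Preprocessing, Lower Bounds

## 1 Introduction

We establish the limits of answering robust shortest path queries with a route planner built for ordinary shortest paths.

Route planners owe their speed to preprocessing. Techniques such as contraction hierarchies [9] and customizable route planning [6] invest time and space once per metric and then answer queries for that metric very quickly. In the robust model of Bertsimas and Sim [3], however, a path pays its nominal cost plus its $\Gamma$ largest deviations. This objective is not a sum over arcs, so the techniques do not apply directly.

Hansknecht, Richter and Stiller [10] accelerate robust queries without preprocessing and report that they found no effective preprocessing technique. Two results in their paper do suggest one. The first is the theorem of Bertsimas and Sim, which solves the robust problem with one metric for each value in $\Theta:=\{0\}\cup d(A)$. The second is their approximation scheme [10, Theorem 2], which rounds the deviations to powers of $1+\epsilon$ and leaves about $\log_{1+\epsilon}\hat d$ metrics. (The bound is printed there as $\mathcal O(\log(\hat d/(1+\epsilon)))$. We use the count that the rounding gives.) In both cases the metrics do not depend on the source or the target. One can therefore preprocess each of them, run one fast query per metric, and return the path of least robust cost.

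Preprocessing time, space and query time all grow with the number of metrics, so we ask how small this number can be. There is considerable freedom, since a metric may assign any weights to the arcs and may be optimized for the given graph. Any single query can be answered exactly by one such metric. A lower bound must therefore come from conflicts between different queries.

### 1.1 Our contribution

All bounds concern the worst case over digraphs. The lower bounds hold for arbitrary nonnegative metrics that are chosen with knowledge of the instance but before the query.

- For every set of deviation values, every $\Gamma$ and every stretch we determine the exact number of metrics needed (Theorem 3). Exact answers need $|\Theta|$ metrics, and stretch $1+\epsilon$ needs $1+\lceil\log_{1+\epsilon}\hat d\rceil$ for $\hat d>1$. Both bounds hold on planar acyclic digraphs.
- We construct $k$ metrics with stretch $(30k^2n)^{1/k}$, regardless of the deviations, and a single metric with stretch $\sqrt{2n}$ (Theorem 6).
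- We show that these constructions are nearly optimal. A fixed stretch $\alpha>1$ needs $\log_\alpha n\pm\mathcal O(\log\log n)$ metrics for every $\Gamma\le n/\log^7 n$ (Theorem 7). For fixed $\Gamma$, one metric has stretch $\Omega(\sqrt n)$, and a fixed number $k\geq2$ of metrics has stretch $\Omega((n/\log n)^{1/k})$ (Theorem 8). Thus a second metric does not improve the exponent, while every further one does.
- If $d\le\kappa c$, as in the data model used for the experiments in [10], then $\mathcal O(\log\log\hat d)$ metrics give stretch $1+\epsilon$ for fixed $\kappa$, $\Gamma$ and $\epsilon$ (Theorem 9). This order is optimal for every fixed stretch below $(1+\sqrt{1+\kappa})/2$ (Theorem 10).

### 1.2 Organization of this paper

Section 2 introduces the model. In Section 3 we construct instances on which a small family of metrics would yield a coloring of a prescribed graph. We use them in Section 4 to settle the dependence on the deviations. Section 5 treats the dependence on the number of vertices, and Section 6 treats bounded relative deviations. Two routine arguments are deferred to Appendix A.

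### 1.3 Related work

The number of nominal problems in the theorem of Bertsimas and Sim was reduced by Álvarez-Miranda, Ljubić and Toth [1], and then by Lee and Kwon [12] to about $(|A|-\Gamma)/2$. A recent preprint on min-max-min problems bounds from below the size of a set of dual parameters that must work for every feasible set [14, Proposition 3.3]. These works select from a prescribed family of cost functions. We are not aware of earlier lower bounds for metrics that are chosen freely for a known graph.

Bodwin [4] characterized the path systems that arise as the unique shortest paths of one metric. Our lower bounds start from the simplest, folklore obstruction: two such paths cannot join the same two vertices in different ways. Cizma and Linial [5] ask for a metric in which prescribed paths are nearly shortest. We require instead that exactly shortest paths be nearly optimal for another objective. A trade-off of similar shape, $k$ structures against distortion roughly $n^{1/k}$, is known for tree covers of metric spaces [2].

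Handling widely separated scales of weights in one structure is a standard idea in the construction of hopsets and spanners [11, 13], and we adapt it in Section 5. The graph in the proof of Theorem 8 is a finite piece of a distance graph of the kind studied by Eggleton, Erdős and Skilton [7]. Section 6 uses random codes and the hypergraphs of Erdős and Hajnal [8].

## 2 Robust shortest paths and metrics

An *instance* consists of a digraph $D=(V,A)$ with $n$ vertices, costs and deviations $c,d:A\to\mathbb R_{\ge0}$, and an integer $\Gamma\ge1$. Parallel arcs are allowed and paths are simple. The robust cost of a path $P$ is

$$R(P):=c(P)+\max_{Q\subseteq P,\ |Q|\le\Gamma}d(Q). \tag{1}$$

A *query* is a pair $(s,t)$ such that $t$ is reachable from $s$. We write $R(s,t)$ for the least robust cost of an $(s,t)$-path. The *deviation ratio* of an instance is $d_{\max}/d_{\min}$, where $d_{\max}$ and $d_{\min}$ are its largest and smallest positive deviations.

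A *metric* is any function $w:A\to\mathbb R_{\geq0}$. Given $\alpha\ge1$, it *serves* the query $(s,t)$ if every $w$-shortest $(s,t)$-path $P$ satisfies $R(P)\le\alpha R(s,t)$. A family of metrics has *stretch* $\alpha$ if each query is served by one of its members.

For $\theta\geq 0$ let $c_\theta(a):=c(a)+\max(d(a)-\theta,0)$.

▶ **Theorem 1** (Bertsimas and Sim [3]). *Every path $P$ satisfies*

$$R(P)=\min_{\theta\ge0}\ \Gamma\theta+c_\theta(P), \tag{2}$$

*and the minimum is attained in $\{0\}\cup d(A)$.*

In the proofs of upper bounds we fix a query and write $R:=R(s,t)$. We let $P^*$ be a robust shortest path and $\theta^*\in\{0\}\cup d(A)$ a minimizer of (2) for $P^*$. For $\theta\ge\theta^*$ we have $c_\theta(P^*)\le c_{\theta^*}(P^*)=R-\Gamma\theta^*$. Hence, for $\theta\ge\theta^*$, any number $E$ and any $(s,t)$-path $P$,

$$c_\theta(P)\le c_\theta(P^*)+E\quad\Longrightarrow\quad R(P)\le R+\Gamma(\theta-\theta^*)+E. \tag{3}$$

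Our lower bounds are built from *cells*. A cell has an entry and an exit, joined by two internally disjoint routes called *safe* and *risky*. The inner vertices of these routes have no other arcs. A cell is *$w$-safe* if its safe route is at most as long as its risky route with respect to $w$.

Suppose that neither $s$ nor $t$ is an inner vertex of a route. By exchanging routes we obtain a $w$-shortest $(s,t)$-path that, among the cells it traverses, takes the safe route in exactly the $w$-safe ones. We call such a path *canonical*. An arc with $c=d=0$ is called *free*.

## 3 Conflicting queries

A traveler who faces only small deviations will pay a little to avoid a large one. A traveler who already faces $\Gamma$ large deviations gains nothing from avoiding one more, and cannot afford to pay for this many times. A metric must make the same choice for both. We use this conflict to encode graph coloring.

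Fix $\alpha\ge1$ and integers $k,\Gamma\geq1$. Let $H$ be a graph on the *levels* $0,\dots,M$ in which each level has at most $\Delta$ higher neighbors, where $\Delta\geq1$. We write its edges as $ij$ with $i<j$. Let $0\le\theta_0<\dots<\theta_M$ and $0<\gamma_0\le\dots\le\gamma_M$, put $U_i:=\Gamma\theta_i+\Delta\gamma_i$, and assume that

$$\alpha U_i<\Gamma\theta_j\qquad\text{for every edge } ij. \tag{4}$$

For an edge $ij$ let $g_{ij}:=\lfloor\alpha U_i/\theta_j\rfloor+1$, and let $L_{ij}$ be the least power of two exceeding $k\Delta\alpha U_j/\gamma_i$. Then

$$g_{ij}\le\Gamma\qquad\text{and}\qquad g_{ij}\theta_j>\alpha U_i. \tag{5}$$

Moreover, $L_{ij}$ divides $L_{ij'}$ whenever $j<j'$ are higher neighbors of $i$. The instance has three kinds of parts.

1. **Cells.** In an *$(i,j)$-cell*, the safe route is one arc with cost $\gamma_i$ and deviation $0$. The risky route has $g_{ij}$ arcs, each with cost $0$ and deviation $\theta_j$. The entry is preceded by a *barrier*, which is another path of $g_{ij}$ such arcs.
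2. **Rows.** Row $j$ starts at a vertex $s_j$. For each lower neighbor $i$ of $j$, in increasing order, it passes through $L_{ij}$ copies of the $(i,j)$-cell, each preceded by its barrier. A final arc with cost $0$ and deviation $\theta_j$ leads to a vertex $r_j$. Different rows are disjoint.
3. **Trees.** Let $j_1<\dots<j_\ell$ be the higher neighbors of $i$. Tree $i$ has free arcs from $r_i$ to the entries of all $(i,j_1)$-cells. For $x<\ell$, split the $(i,j_{x+1})$-cells into $L_{ij_x}$ consecutive groups of equal size. Add free arcs from the exit of the $p$-th $(i,j_x)$-cell to all entries in the $p$-th group. The *leaves* of tree $i$ are the exits of the $(i,j_\ell)$-cells. If $\ell=0$, the only leaf is $r_i$.

Thus an $(i,j)$-cell lies both on row $j$ and on tree $i$. Each leaf $t$ of tree $i$ determines a *branch*, which contains one $(i,j)$-cell for each higher neighbor $j$ of $i$. Every arc leads forward within a row or to a higher row, so the digraph is acyclic. It has $2(M+1)+2\sum_{ij}g_{ij}L_{ij}$ vertices. If $H$ is complete, the digraph is planar (see Appendix A).

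▶ **Theorem 2.** *If this instance has a family of at most $k$ metrics with stretch $\alpha$, then $H$ is $k$-colorable.*

**Proof.** Say that $w$ *fits row $j$* if, for each lower neighbor $i$ of $j$, at most $\alpha U_j/\gamma_i$ of the $(i,j)$-cells are $w$-safe. Let $t$ be a leaf of tree $i$ and let $w$ serve $(s_i,t)$. We claim that

- (a) every cell on the branch of $t$ is $w$-safe, and
- (b) $w$ fits row $i$.

The path that takes the risky routes along row $i$ and the safe routes along the branch has robust cost at most $U_i$. Hence a canonical $w$-shortest $(s_i,t)$-path $P$ has $R(P)\le\alpha U_i$. By (5), $P$ contains neither the risky route nor the barrier of any $(i,j)$-cell.

Trace $P$ backwards from $t$. It can reach the exit of an $(i,j)$-cell only through the safe arc, and the entry only through the tree arc. So $P$ follows the branch all the way from $r_i$ and uses its safe routes, which proves (a). No arc leads to a lower row, so the part of $P$ from $s_i$ to $r_i$ traverses all cells of row $i$. It pays $\gamma_h$ in every $w$-safe $(h,i)$-cell, which proves (b).

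Call an $(i,j)$-cell *spoiled* if it is $w$-safe for some member $w$ of the family that fits row $j$. The number of spoiled $(i,j)$-cells is at most $k\alpha U_j/\gamma_i<L_{ij}/\Delta$. The branch of a uniformly random leaf of tree $i$ contains a uniformly random $(i,j)$-cell for each of the at most $\Delta$ higher neighbors $j$. By the union bound, some leaf $t_i$ has no spoiled cell on its branch.

Color level $i$ with a member $w_i$ that serves $(s_i,t_i)$, and consider an edge $ij$. By (a), the $(i,j)$-cell on the branch of $t_i$ is $w_i$-safe. It is not spoiled, so $w_i$ does not fit row $j$. By (b), $w_j$ does fit row $j$. Hence $w_i\neq w_j$. ◀

If $\theta_0>0$, we may choose $\gamma_i:=\eta\Gamma\theta_i/\Delta$ for some $0<\eta\le1$. We call this the *proportional choice*. Writing $\rho_{ij}:=\theta_j/\theta_i$, condition (4) becomes $\rho_{ij}>(1+\eta)\alpha$. We then have $L_{ij}\le4k\Delta^2\alpha\rho_{ij}/\eta$ and $g_{ij}\le1+2\alpha\Gamma/\rho_{ij}$, so the number of vertices is at most

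$$2(M+1)+\frac{8k\Delta^2\alpha}{\eta}\sum_{ij}(\rho_{ij}+2\alpha\Gamma). \tag{6}$$

## 4 Dependence on the deviations

Let $\Theta$ be a finite set of nonnegative numbers containing $0$. Put $\theta_0:=0$, and let $\theta_{i+1}$ be the least element of $\Theta$ greater than $\alpha\theta_i$, as long as there is one. We denote the number of terms of this sequence by $N_\alpha(\Theta)$.

▶ **Theorem 3.** *Let $\alpha\ge1$ and $\Gamma\ge1$. Every instance with deviations in $\Theta$ has a family of at most $N_\alpha(\Theta)$ metrics with stretch $\alpha$. On some planar acyclic instance with deviations in $\Theta$, no smaller family has stretch $\alpha$.*

**Proof.** The upper bound is the rounding argument of [10], applied to the metrics $c_{\alpha\theta_i}$. For each query there is an $i$ with $\theta_i\le\theta^*\le\alpha\theta_i$. By (3), a $c_{\alpha\theta_i}$-shortest path has robust cost at most $R+(\alpha-1)\Gamma\theta^*\le\alpha R$.

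For the lower bound we may assume that $N_\alpha(\Theta)\ge2$. Put $k=M=\Delta=N_\alpha(\Theta)-1$ and let $H$ be complete. Since $\alpha\theta_i<\theta_j$ for $i<j$, condition (4) holds if all $\gamma_i$ equal a sufficiently small positive number. The graph $H$ is not $k$-colorable, so the claim follows from Theorem 2. ◀

▶ **Corollary 4.** *Stretch $1$ requires $|\Theta|$ metrics in the worst case. For $\alpha,\hat d>1$, the worst-case number of metrics needed for stretch $\alpha$ on instances of deviation ratio at most $\hat d$ is exactly $1+\lceil\log_\alpha\hat d\rceil$.*

**Proof.** We have $N_1(\Theta)=|\Theta|$. Let $\ell:=\lceil\log_\alpha\hat d\rceil$. Consecutive positive terms of the sequence have a ratio greater than $\alpha$, so there are at most $\ell$ of them. This number is attained by $\Theta=\{0,1,\beta,\dots,\beta^{\ell-1}\}$ with $\beta$ slightly larger than $\alpha$. ◀

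## 5 Dependence on the size of the graph

By Corollary 4, the approximation scheme cannot be improved in terms of $\hat d$ alone. The instances that show this grow with $\hat d$. We now show that they must, because one metric can imitate $c_\theta$ for many widely separated values of $\theta$.

### 5.1 Metrics that serve many scales

Let $S\subseteq(0,\infty)$ be a countable union of intervals, and let $\lambda$ denote Lebesgue measure. We define

$$w_S(a):=c(a)+\lambda\big(S\cap[0,d(a)]\big).$$

For $S=(\theta,\infty)$ this is $c_\theta$. The following lemma shows that a bounded window above $\theta$ is enough, and bounds the harm done by the part of $S$ below $\theta$.

▶ **Lemma 5.** *Fix a query. Let $0<\delta\le1$, $K:=4\Gamma/\delta$, and let $\theta>0$ satisfy $\theta\ge\theta^*+\delta R/\Gamma$. Suppose that $[\theta,K\theta)\subseteq S$ and*

$$E:=\sum_{a\in P^*}\lambda\big(S\cap[0,\min(d(a),\theta)]\big)\le\Gamma\theta.$$

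*Then every $w_S$-shortest $(s,t)$-path $P$ satisfies $R(P)\le R+\Gamma(\theta-\theta^*)+E$.*

**Proof.** We have

$$w_S(P)\le w_S(P^*)\le c_\theta(P^*)+E\le R+E\le2\Gamma\theta/\delta<(K-1)\theta.$$

An arc with $d(a)\geq K\theta$ has $w_S(a)\ge(K-1)\theta$, so $P$ contains no such arc. All other arcs satisfy $c_\theta(a)\le w_S(a)$. Hence $c_\theta(P)\le w_S(P)\le c_\theta(P^*)+E$, and (3) applies. ◀

▶ **Theorem 6.** *Every instance with $n$ vertices has*

1. *a family of at most $k$ metrics with stretch $(30k^2n)^{1/k}$, for every $k\ge1$, and*
2. *a single metric with stretch $\sqrt{2n}$.*

**Proof.** For the first part put $\delta:=1/k$, $K:=4\Gamma k$, $\Lambda:=4k^2n$ and $\beta:=\Lambda^{1/k}$. We use the metrics $w_{S_r}$ for $r=0,\dots,k-1$, where

$$S_r:=\bigcup_{x\in\mathbb Z,\ x\equiv r\ (\mathrm{mod}\ k)}[\beta^x,K\beta^x).$$

These metrics vanish exactly on the free arcs, so they serve all queries with $R=0$. For $R>0$, let $\theta=\beta^x$ be the least integer power of $\beta$ that is at least $\theta^*+\delta R/\Gamma$, and let $r\equiv x \pmod k$. Then

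$$\lambda(S_r\cap[0,\theta])\le\sum_{y\ge1}K\theta\Lambda^{-y}=\frac{K\theta}{\Lambda-1}.$$

The path $P^*$ has at most $n-1$ arcs, so $E\le nK\theta/\Lambda=\delta\Gamma\theta$. Lemma 5 gives

$$R(P)\le(R-\Gamma\theta^*)+(1+\delta)\beta(\Gamma\theta^*+\delta R)\le(1+\delta)^2\beta R.$$

The claim follows from $(1+\delta)^2\le e^{2/k}$ and $4e^2<30$.

For the second part we may assume that $\Gamma\le n$, since larger budgets give the same robust costs as $\Gamma=n$. Let

$$w(a):=n\,c(a)^2+\Gamma d(a)^2.$$

By the Cauchy–Schwarz inequality, every path $P$ satisfies

$$R(P)\le\Big(n\sum_{a\in P}c(a)^2\Big)^{1/2}+\Big(\Gamma\sum_{a\in P}d(a)^2\Big)^{1/2}\le\sqrt{2w(P)}.$$

Let $T:=R-c(P^*)$. The squares of the $\Gamma$ largest deviations on $P^*$ sum to at most $T^2$. Each of the at most $n-\Gamma$ other deviations is at most $T/\Gamma$. Therefore

$$w(P^*)\le n\,c(P^*)^2+\Gamma T^2+(n-\Gamma)T^2/\Gamma\le nR^2,$$

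and a $w$-shortest path has robust cost at most $\sqrt{2n}\,R$. ◀

### 5.2 Lower bounds

For constant stretch, Theorem 6 is optimal including the leading constant.

▶ **Theorem 7.** *Fix $\alpha>1$. Every instance with $n$ vertices has a family of $\log_\alpha n+\mathcal O(\log\log n)$ metrics with stretch $\alpha$. For all large $n$ and every $\Gamma\le n/\log^7n$, some planar acyclic instance with at most $n$ vertices requires $\log_\alpha n-\mathcal O(\log\log n)$ metrics.*

**Proof.** By Theorem 6, it suffices that $k\ge\log_\alpha n+\log_\alpha(30k^2)$. This gives the upper bound.

For the lower bound let $M=\Delta=k$ and let $H$ be complete. Put $\theta_i:=((1+2/k)\alpha)^i$ and make the proportional choice with $\eta=1/k$. Every edge satisfies $(1+\eta)\alpha<\rho_{ij}\le e^2\alpha^k$. By Theorem 2, no family of $k$ metrics has stretch $\alpha$. There are at most $k^2$ edges, so by (6) the number of vertices is

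$$\mathcal O\big(k^6(\alpha^{k+1}+\alpha^2\Gamma)\big), \tag{7}$$

with an absolute implied constant. For $k=\lfloor\log_\alpha(n/\log^7n)\rfloor$ this is $o(n)$. ◀

For a fixed number $k$ of metrics, (7) only gives a stretch of order $n^{1/(k+1)}$. To reach the right exponent we replace the complete graph by a graph with shorter edges.

▶ **Theorem 8.** *Fix $k$ and $\Gamma$. There are acyclic instances with at most $n$ vertices on which every family of $k$ metrics has stretch $\Omega(\sqrt n)$ if $k=1$, and $\Omega((n/\log n)^{1/k})$ if $k\ge2$.*

**Proof.** For $k=1$, the instance in (7) rules out stretch $\alpha$ with $\mathcal O(\alpha^2\Gamma)$ vertices.

Let $k\ge2$, let $q\ge2$ be an integer, and put $M:=(k+1)q$. Join levels $i<j$ in $H$ if

$$j-i\in\{xq,\ xq+1\}\quad\text{for some }x\in\{1,\dots,k-1\}.$$

Suppose that $H$ has a $k$-coloring. Let $0\le i<q$ and $z:=i+kq+1\le M$. For each $i'\in\{i,i+1\}$, the levels $i'+q,\dots,i'+(k-1)q$ form a clique of size $k-1$. All of them are adjacent to both $i'$ and $z$, so $i'$ and $z$ have the same color. Hence $i$ and $i+1$ have the same color. It follows that $0$ and $q$ have the same color, although they are adjacent. So $H$ is not $k$-colorable.

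Now put $\theta_i:=2^i$, $\alpha:=2^{q-2}$ and $\Delta:=2k$, and make the proportional choice with $\eta=1$. Every edge satisfies $2\alpha<\rho_{ij}\le2^{(k-1)q+1}$. By Theorem 2, no family of $k$ metrics has stretch $\alpha$. The graph $H$ has $\mathcal O(q)$ edges, so by (6) the instance has $\mathcal O(q2^{kq})$ vertices. Taking the largest $q$ for which this bound is at most $n$ gives $\alpha=\Omega((n/\log n)^{1/k})$. ◀

## 6 Bounded relative deviations

The instances above contain arcs with positive deviation and no nominal cost. In the experiments of [10], a deviation is the delay caused by driving at 10 km/h instead of at the speed limit. Before rounding, such data satisfy $d(a)\le\kappa c(a)$ for a constant $\kappa$. This restriction reduces the number of metrics exponentially.

The reason is that all deviations on $P^*$ now sum to at most $\kappa R$. The windows of one metric therefore no longer have to be far apart. It suffices that any two windows rarely occur in the same metric.

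▶ **Theorem 9.** *Let $0<\epsilon\le1$. Every instance with $d\le\kappa c$ and deviation ratio $\hat d$ has a family of*

$$\mathcal O\big((1+\kappa)^2\epsilon^{-3}\log(2\Gamma/\epsilon)\cdot\log(2+\log\hat d)\big)$$

*metrics with stretch $1+\epsilon$.*

**Proof.** Put $\delta:=\epsilon/4$, $K:=4\Gamma/\delta$, $p:=\lceil\log_{1+\delta}K\rceil$ and $M:=\lceil\log_2\hat d\rceil+2$. For integers $x\ge0$ let $\tau_x:=d_{\min}(1+\delta)^x$. The window $W_x:=[\tau_x,\tau_{x+p})$ contains $[\tau_x,K\tau_x)$. Distinct windows whose indices agree modulo $p$ are disjoint.

Let $\eta:=\delta/(1+\kappa)$. There are words $z_0,\dots,z_{M-1}$ of length $g:=\lceil2\eta^{-1}\log_2M\rceil$ over an alphabet of size $q:=\lceil2e/\eta\rceil$ such that any two agree in at most $\eta g$ positions (see Appendix A). For each residue $0\le r<p$, position $i$ and letter $b$, define

$$S(r,i,b):=\bigcup\{W_{yp+r}:\ 0\le y<M,\ z_y(i)=b\}.$$

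The family consists of the $pgq$ metrics $w_{S(r,i,b)}$ together with $c$ and $c+d$. It has the stated size.

Fix a query and put $\bar\theta:=\theta^*+\delta R/\Gamma$. If $\theta^*=0$, then $c+d=c_0$ serves the query by (3). If $\bar\theta\ge d_{\max}$, then $c=c_{\bar\theta}$ serves it, again by (3). Otherwise $d_{\min}\le\bar\theta<d_{\max}$. Let $x$ be least with $\theta:=\tau_x\ge\bar\theta$, so that $\theta\le(1+\delta)\bar\theta$. Write $x=yp+r$ with $0\le r<p$. Then $y\le\log_K\hat d+1<M$.

Choose a position $i$ uniformly at random and let $S:=S(r,i,z_y(i))$. This set always contains $W_x$. Each lower window with residue $r$ belongs to it with probability at most $\eta$. These windows are disjoint, so the quantity $E$ in Lemma 5 has expectation at most

$$\eta\, d(P^*)\le\eta\kappa\, c(P^*)\le\delta R.$$

Some position therefore gives $E\le\delta R\le\Gamma\theta$. For the corresponding metric, Lemma 5 yields

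$$R(P)\le R+\delta\Gamma\theta^*+(1+\delta)\delta R+\delta R\le(1+4\delta)R. \qquad ◀$$

A constant number of metrics is not enough. To show this we use the following theorem of Erdős and Hajnal [8]. For all $r\ge2$, $G$ and $\chi$, there is a finite $r$-uniform hypergraph with no cycle of length at most $G$ in which every coloring of the vertices with $\chi$ colors has a monochromatic hyperedge. Here a cycle of length $\ell\geq 2$ means a cycle of length $2\ell$ in the incidence graph.

▶ **Theorem 10.** *Let $\kappa>0$, $\Gamma\ge1$ and $1\le\alpha<(1+\sqrt{1+\kappa})/2$. There is a constant $B$ such that, for every $k\geq1$, some instance with $d\le\kappa c$ and deviation ratio $B^{2^k}$ has no family of $k$ metrics with stretch $\alpha$. Hence $\log_2\log_2\hat d-\mathcal O(1)$ metrics are necessary in the worst case.*

**Proof.** Put $\sigma:=\sqrt{1+\kappa}$. Since $2\sigma\alpha<\sigma+\sigma^2$, there is a $B\ge2$ with

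$$\alpha\big(2\sigma+(1+\Gamma\kappa)/B\big)<\sigma+\sigma^2. \tag{8}$$

Let $M:=2^k$. Take a hypergraph as above with $r:=\lceil\sigma B^M\rceil$, $\chi:=2^k$ and $G\geq r+(\sigma+\sigma^2)B^M$. Order the vertices of each hyperedge arbitrarily, and let $F$ be the multigraph that joins consecutive vertices of each hyperedge. Each hyperedge contributes a path to $F$, so a cycle of $F$ uses at least two hyperedges and gives a cycle of the hypergraph that is no longer. Thus $F$ has no cycle of length at most $G$.

*The instance.* A *network of level $i$* has one cell for each vertex of the hypergraph. The safe route is an arc with cost $\sigma B^i$ and deviation $0$. The risky route is an arc with cost $B^i$ and deviation $\kappa B^i$. Along each hyperedge, a free arc leads from the exit of each cell to the entry of the next.

We arrange networks in a rooted tree whose root has level $0$. A network of level $i<M$ has one child of level $i+1$ for each hyperedge $f$. Free arcs lead from the exit of the last cell of $f$ to the entries of all cells in the subtree of this child. The instance satisfies $d\le\kappa c$ and has deviation ratio $B^M$.

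*The query.* Given $k$ metrics, let the *type* of a cell be the set of those metrics $w$ for which it is $w$-safe. There are at most $2^k$ types, so every network has a hyperedge whose cells all have the same type. Start at the root, choose such a hyperedge, move to the corresponding child, and repeat. This gives networks $D_0,\dots,D_M$ with hyperedges $f_0,\dots,f_M$. Two of these hyperedges, say $f_i$ and $f_j$ with $i<j$, have the same type.

Put $\rho:=\lceil\sigma B^{j-i}\rceil\le r$, and let $I$ consist of the last $\rho$ cells of $f_i$. Let $s$ be the entry of the first cell of $I$, and let $t$ be the exit of some cell $z$ of $f_j$. Taking the risky routes in $I$ and the safe route in $z$ shows that

$$R(s,t)\le\rho B^i+\Gamma\kappa B^i+\sigma B^j\le\big(2\sigma+(1+\Gamma\kappa)/B\big)B^j.$$

Let $P$ be a canonical shortest $(s,t)$-path for any of the $k$ metrics. By (8), it suffices to show that $R(P)\ge(\sigma+\sigma^2)B^j$. To reach $D_j$, the path must leave $D_i$ at the last cell of $f_i$, and it must end by traversing $z$.

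Suppose first that the sequence of cells traversed by $P$ in $D_i$ differs from $I$. The two sequences are distinct paths in $F$ with the same ends, so their union contains a cycle. Then $P$ traverses more than $G-r\geq(\sigma+\sigma^2)B^M$ cells, each at a cost of at least $1$.

Otherwise $P$ traverses $I$ and $z$. These cells have the same type, so $P$ makes the same choice in all of them. If it takes the safe routes, then $R(P)\ge\sigma\rho B^i+\sigma B^j$. If it takes the risky routes, then $R(P)\ge\rho B^i+(1+\kappa)B^j$. Both values are at least $(\sigma+\sigma^2)B^j$. ◀

## 7 Conclusion

Among methods that fix their metrics before the query, the approximation scheme of [10] uses an optimal number of metrics in terms of $\hat d$, up to an additive constant. For fixed $\Gamma$ and fixed stretch $\alpha>1$, its $\log_\alpha\hat d$ metrics can be replaced by $(1+o(1))\log_\alpha n$, or by $\mathcal O(\log\log\hat d)$ if relative deviations are bounded. The first bound is tight, and the second is tight for sufficiently small stretch.

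The lower bounds concern families of metrics on the given digraph and do not cover arbitrary data structures. The improved upper bounds are asymptotic, and we have not evaluated them on road networks. It remains open whether the factor $(\log n)^{1/k}$ between Theorems 6 and 8 can be removed, and whether the same exponents hold for undirected graphs.

## A Proofs

**Planarity in Section 3.** Let $H$ be complete. Draw row $j$ from left to right along the line $y=-j$, starting with $s_j$ at $x=0$. Place its $(i,j)$-cells as thin lenses in the strip $i<x<i+1$, and place $r_j$ at $x=j+\frac12$. All arcs of tree $i$ then lie in the strip $i<x<i+1$, so different trees do not cross.

Since $H$ is complete, each tree arc joins two consecutive rows and crosses no row. Between two consecutive rows, the arcs of tree $i$ form stars whose groups of endpoints appear in the same order as their centers. These arcs do not cross either. ◀

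**The words in Theorem 9.** Choose all letters independently and uniformly, and put $\ell:=\lceil\eta g\rceil$. Two given words agree in at least $\ell$ positions with probability at most

$$\binom g\ell q^{-\ell}\le\Big(\frac{eg}{\ell q}\Big)^{\ell}\le2^{-\ell}\le M^{-2}.$$

There are fewer than $M^2$ pairs of words. With positive probability, every pair therefore agrees in at most $\ell-1\le\eta g$ positions. ◀
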